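# Approximating Arbitrary Dynamics by Channel Flow past Small Discs at Every Reynolds Number: A Shape Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-dimensional Navier–Stokes equations without body force are considered in a rectangular channel, with a steady Poiseuille inflow, no-slip walls, and a convective or do-nothing outflow condition. The viscosity, the positive inflow rate and a Lipschitz obstacle are given and arbitrary. We add finitely many no-slip discs of arbitrarily small total perimeter. We prove that they can be placed so that the flow reproduces any given vector field on a closed manifold, up to an arbitrarily small $C^1$ error and a constant change of time scale, on a locally attracting invariant manifold. In particular, an arbitrarily slow inflow can sustain many stable steady states, stable oscillations, or strange attractors of arbitrarily large dimension. The number of discs, the pressure drop and the size of the basin of attraction are not controlled.

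*Keywords:* Navier–Stokes equations, shape design, convective boundary condition, strange attractors, Brinkman equation.

## Introduction

In a shape design problem a fluid is controlled only through the geometry of its domain. Simon, J. S. H. and Notsu, H. [16] studied such a problem in a channel with a convective outflow condition. They maximize the vorticity generated by an obstacle, with a perimeter penalty and a volume constraint. One of their motivations is the numerical finding of Goto, K. et al. [11] that a wake can process information like a recurrent neural network. Their analysis assumes a smallness condition under which the steady state is unique.

In this paper we ask which long-time behaviours the designer can obtain when the channel, the fluid and the inflow are all fixed. We show that every structurally stable flow on a closed manifold occurs on a local attractor, at every positive Reynolds number, provided that the obstacle may have many components. It suffices to add discs of arbitrarily small total perimeter and area to the given obstacle. Perimeter and volume bounds alone therefore do not keep the state equation in a uniqueness regime, however slow the inflow is. This does not contradict [16], where a uniform cone condition is also imposed.

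The idea that viscous flows possess strange attractors goes back to Ruelle, D. and Takens, F. [15]. For flow past a cylinder, Galdi, G. P. [10] proved time-periodic bifurcation under spectral hypotheses, and the verification of such hypotheses is described as open in [5]. Arioli, G. and Koch, H. [3] gave a computer-assisted proof of a Hopf bifurcation with a body force. The recent preprint [21] obtains chaos in two dimensions through transverse homoclinic orbits.

The closest results are those of Vakulenko, S. [18, 19]. He realized all hyperbolic dynamics in fluids coupled to a temperature with designed sources, using the realization method of Poláčik, P. [14]. Torres de Lizaur, F. [17] proved a similar theorem for the Euler equations on high-dimensional manifolds. We follow their reduction to quadratic ordinary differential equations. In our problem there is no force or temperature to choose, and neither the viscosity nor the boundary data can be adjusted.

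Small discs act on the fluid as a porous medium [2], that is, as a scalar friction $-\mu u$ with $\mu\ge0$. The proof rests on two constructions that use only this friction.

The first is a *core*, which works at a large flux. A finely striped medium leaves a striped wake, and a small transverse velocity displaces this wake relative to a second set of stripes downstream. As in a moiré pattern, the mean drag changes by a large amount. We use this effect to prescribe the linear and quadratic terms on a centre manifold while all other modes remain stable.

The second is a cascade of *jet pumps*, each of which works at a small Reynolds number. It turns the given inflow into a stable recirculation whose flux is as large as the core requires.

Section 1 states the main result and collects the tools. The core is built in Section 2 and the pumps in Section 3. Section 4 completes the proof, and Section 5 contains concluding remarks.

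## 1. Preliminaries

### 1.1. Governing equations and the main result

Let $D=(0,L)\times(-1,1)$, with left side $\Gamma_{\rm in}$, right side $\Gamma_{\rm out}$ and horizontal walls $\Gamma_{\rm w}$. Let $K_0\subset D$ be a compact set, possibly empty, such that $\Omega=D\setminus K_0$ is a connected Lipschitz domain. Put $g=(g_0(1-y^2),0)$. For a finite union $K\subset\Omega$ of disjoint closed discs we consider

$$
\left\{\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p&=0,\quad \operatorname{div}u=0&&\text{in }\Omega\setminus K,\\
u&=g&&\text{on }\Gamma_{\rm in},\\
u&=0&&\text{on }\Gamma_{\rm w}\cup\partial K_0\cup\partial K,\\
\nu\partial_nu-pn&=\beta(u\cdot n)u&&\text{on }\Gamma_{\rm out}.
\end{aligned}\right.\tag{NS}
$$

The value $\beta=1/2$ gives the convective condition of [16], and $\beta=0$ gives the do-nothing condition. The phase space consists of the solenoidal $H^1$ fields that satisfy the Dirichlet conditions. The outflow condition is understood weakly.

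**Theorem 1.1.** *Let $\nu>0$, $g_0>0$, $\beta\in\mathbb R$ and $K_0$ be given. Let $Y$ be a $C^1$ vector field on a closed smooth manifold $M$, and let $\eta>0$. Then there exist*

- *a finite union $K\subset\Omega$ of disjoint closed discs with total perimeter less than $\eta$,*
- *a vector field $\tilde Y$ on $M$ with $\|\tilde Y-Y\|_{C^1}<\eta$, whose flow we denote by $\varphi^t$,*
- *a constant $c>0$ and a $C^1$ embedding $\Theta$ of $M$ into the phase space,*

*such that $u(t)=\Theta(\varphi^{ct}(m))$ solves (NS) for every $m\in M$. Every solution that starts sufficiently close to $\Theta(M)$ in $H^1$ is global and converges exponentially in $H^1$ to one of these solutions.*

**Corollary 1.2.** *For the same data, each of the following can be arranged by adding discs of arbitrarily small total perimeter:*

1. *any prescribed number of asymptotically stable steady solutions, or more;*
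2. *a nonconstant, orbitally asymptotically stable, time-periodic solution;*
3. *a local attractor of arbitrarily large dimension that carries a transitive Anosov flow.*

*Proof.* Take $Y=\sin(k\theta)\partial_\theta$ and $Y=\partial_\theta$ on the circle, and the geodesic flow of a closed hyperbolic manifold. All three are structurally stable. ∎

Replacing $u$ by $u/\nu$ and $t$ by $\nu t$, we assume that $\nu=1$, except in the rescaled variables of Section 2.

### 1.2. Weak formulation and porous media

Let $V$ be the space of solenoidal fields in $H^1(\Omega)^2$ that vanish on $\partial\Omega\setminus\Gamma_{\rm out}$. Let $V_g$ be the corresponding affine space with inflow $g$. We write $\|\cdot\|$ for the $L^2$ norm, and put $X=H^{3/4}(\Omega)^2$ and

$$\mathfrak b(u,v,\varphi)=\int_\Omega(u\cdot\nabla)v\cdot\varphi-\beta\int_{\Gamma_{\rm out}}(u\cdot n)\,v\cdot\varphi .$$

This form is bounded on $X^3$. Indeed, gradients of elements of $X$ lie in $(H^{1/4})^*$, products lie in $H^{1/4}$, and traces lie in $L^3$. We write $\mathcal B(v)=\mathfrak b(v,v,\cdot)\in X^*$.

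Let $\mathfrak a_K(u)=\|\nabla u\|^2$ if $u=0$ on $K$, and $\mathfrak a_K(u)=\infty$ otherwise. Then (NS) reads
$$(\partial_tu,\varphi)+\mathfrak a_K(u,\varphi)+\mathfrak b(u,u,\varphi)=0$$
for all $\varphi\in V$ that vanish on $K$.

For a measurable $\mu:\Omega\to(0,\infty]$ with $\inf\mu>0$, put $\mathfrak a_\mu(u)=\|\nabla u\|^2+\int\mu|u|^2$. The corresponding steady equation is the Brinkman equation

$$\mu U=\mathcal N(U)-\nabla P,\qquad \mathcal N(U):=\nu\Delta U-(U\cdot\nabla)U,\qquad \operatorname{div}U=0.\tag{1.1}$$

We shall solve it by choosing $U$ first and then finding $\mu$ along the curves orthogonal to the streamlines, as is done for conductivities in [4].

The next lemma is a variant of the theorem of Allaire, G. [2]. It is proved in the Appendix.

**Lemma 1.3.** *For every such $\mu$ there are finite unions $K_n\subset\Omega$ of disjoint closed discs, with perimeters tending to zero, such that $\mathfrak a_{K_n}$ $\Gamma$-converges to $\mathfrak a_\mu$ in $L^2$, both on $V$ and on $V_g$.*

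### 1.3. Centre manifolds

Fix $C_0>0$. A *system* is a triple $S=(\mathfrak a,\mathfrak l,F)$ of the following kind. The form $\mathfrak a$ is closed and symmetric, has domain $V_S\subset V$, and satisfies $\mathfrak a(v)\ge\|\nabla v\|^2$. We norm $V_S$ by $\mathfrak a^{1/2}$. The functional $F$ belongs to $X^*$. Finally, $\mathfrak l$ is a real bilinear form such that, for complex $v\in V_S$,

$$|\mathfrak l(v,\bar v)-\mathfrak a(v,\bar v)|\le\tfrac12\mathfrak a(v,\bar v)+C_0\|v\|^2.\tag{1.2}$$

Let $\mathcal L$ be the operator of $-\mathfrak l$. Thus $(\lambda-\mathcal L)^{-1}f$ is the solution $v\in V_S$ of $\lambda(v,\varphi)+\mathfrak l(v,\varphi)=\langle f,\varphi\rangle$ for all $\varphi\in V_S$. The evolution equation of $S$ is

$$\partial_tv=\mathcal Lv+F-\mathcal B(v)\quad\text{in }V_S^*.\tag{1.3}$$

With $\lambda_0=2C_0+1$, the distance between two systems is

$$\|(\lambda_0-\mathcal L)^{-1}-(\lambda_0-\mathcal L')^{-1}\|_{L^2\to L^2}+\|F-F'\|_{X^*}.$$

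**Lemma 1.4.** *Let $S_0$ be a system whose $F$ vanishes on $V_{S_0}$. Suppose that $0$ is a semisimple eigenvalue with eigenspace $\Phi\mathbb R^N$, where $\Phi$ is injective, and that the rest of the spectrum lies in $\{\operatorname{Re}\lambda<0\}$. Then there is a ball $\mathcal U\subset\mathbb R^N$ centred at $0$ such that every system $S$ near $S_0$ has an embedding $\Theta_S:\mathcal U\to V_S$ and a vector field $Z_S$ on $\mathcal U$, both of class $C^3$, with these properties.*

1. *$\Theta_S$ maps integral curves of $Z_S$ to solutions of (1.3).*
2. *Let $M'\subset\mathcal U$ be a compact normally attracting invariant manifold of $Z_S$. Every solution that starts near $\Theta_S(M')$ in $V_S$ is global and converges exponentially to a solution in $\Theta_S(M')$.*
3. *The map $S\mapsto(\Theta_S,Z_S)$ is continuous into $C^2(\mathcal U;X\times\mathbb R^N)$, and $D\Theta_{S_0}(0)=\Phi$. If $F$ vanishes on $V_S$, then $\Theta_S(0)=0$ and $Z_S(0)=0$.*

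*Proof.* By (1.2),
$$|\lambda\|v\|^2+\mathfrak l(v,\bar v)|\ge c\big(|\lambda|\|v\|^2+\mathfrak a(v,\bar v)\big)$$
in a fixed sector with vertex $\lambda_0$ and opening larger than $\pi$. Since $\|v\|_X\le C\|v\|^{1/4}\|\nabla v\|^{3/4}$, the resolvent maps $X^*$ to $V_S$ with norm at most $C|\lambda|^{-1/8}$ there.

By interpolation and the resolvent identity, convergence of systems implies convergence of the resolvents as maps $X^*\to X$, locally uniformly on the limiting resolvent set. Hence every $S$ near $S_0$ has a spectral projection $\Pi$ of rank $N$, and

$$\|e^{t\mathcal L}(I-\Pi)\|_{X^*\to V_S}\le Ct^{-7/8}e^{-\omega t}\ \ (t>0),\qquad \|e^{t\mathcal L}\Pi\|_{X^*\to V_S}\le Ce^{\omega|t|/10},$$

with $C,\omega>0$ independent of $S$. For fixed $t$ these operators depend continuously on $S$ as maps $X^*\to X$.

Multiply $\mathcal B$ by a smooth cut-off in $\|v\|_X^2/\varrho^2$. The result $\tilde{\mathcal B}:X\to X^*$ has bounded derivatives and Lipschitz constant $O(\varrho)$. Put $f=F-\tilde{\mathcal B}(v)$ and consider, for $t\le0$,

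$$v(t)=e^{t\mathcal L}\Pi\Phi\xi+\int_0^te^{(t-s)\mathcal L}\Pi f\,ds+\int_{-\infty}^te^{(t-s)\mathcal L}(I-\Pi)f\,ds.$$

For small $\varrho$ this is a contraction for the supremum norm with weight $e^{\omega t/5}$, both in $V_S$ and in $X$. Define $\Theta_S(\xi)=v(0)$ and
$$\Pi\Phi Z_S(\xi)=\mathcal L\Pi\Phi\xi+\Pi\big(F-\tilde{\mathcal B}(\Theta_S\xi)\big).$$

The centre manifold theorem ([12, Chapter 6], [20]) gives three facts. The map $\Theta_S$ is $C^3$, with bounds that depend only on the constants above. Its image is invariant for the modified equation. Every solution of that equation is tracked exponentially by one on the image, with error controlled by the initial distance.

Assertions 1 and 2 follow on a ball where the cut-off is inactive. By dominated convergence in the integral equation, $\Theta_S$ is continuous in $S$ for the $C^0(\mathcal U;X)$ norm. The uniform $C^3$ bounds then give continuity in $C^2$. The remaining statements are read off from the integral equation. ∎

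### 1.4. A universal quadratic system

Put $Q_0(\xi)=(\xi_1^2,\dots,\xi_N^2)$. The following lemma adapts the arguments of [9, 17, 18].

**Lemma 1.5.** *Given $M,Y,\eta$, there are $N$, a matrix $\mathsf A$ and a ball in $\mathbb R^N$ with the following property. Every field that is sufficiently $C^1$-close to $\mathsf A\xi+Q_0(\xi)$ on this ball has a compact normally attracting invariant manifold, on which its flow is $C^1$-conjugate to that of some $\tilde Y$ with $\|\tilde Y-Y\|_{C^1}<\eta$.*

*Proof.* We may assume that $Y$ is smooth. Embed $M$ in $\mathbb R^n$. Extend $Y$ to a field $Z$ for which $M$ is normally attracting and which has a nondegenerate zero elsewhere.

On a large ball, the functions $\sqrt{1+\omega\cdot x}$ with small $\omega$ span a dense subspace of $C^1$, because their $\omega$-derivatives at $0$ give all monomials. Approximate $Z$ by $\sum_kv_k\sqrt{1+\omega_k\cdot x}$, and consider

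$$\dot x_i=\sum_kv_{k,i}y_k+\varepsilon x_i^2,\qquad \varepsilon\dot y_k=1+\omega_k\cdot x-y_k^2.$$

For small $\varepsilon$ there is an attracting slow manifold whose reduced field is $C^1$-close to $Z$ [8]. Compact normally attracting manifolds persist, and vary continuously in $C^1$, under $C^1$ perturbations [7, 13]. The system therefore has such a manifold $M'$ and an equilibrium.

The smooth map given by the nearest point of $M$ to $x$ sends $M'$ diffeomorphically onto $M$, and pushes the field forward to one that is $C^1$-close to $Y$. The same remains true after a $C^1$-small perturbation. Translating the equilibrium to the origin and rescaling each coordinate gives the required form. ∎

## 2. Construction of the Core

A *core* is a solution of (1.1) in a square with the following properties. The velocity is smooth, vanishes exactly on the horizontal sides, and coincides with a Poiseuille flow near the boundary. The function $\mu|U|$ lies between two positive constants. We let $\mathcal L$ be the linearization on solenoidal $H^1_0$ fields. It is well defined by Hardy's inequality.

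We consider families that depend continuously on a parameter $\alpha$ in a closed ball $\mathcal O\subset\mathbb R^{N\times N}$. Let $\iota:\mathbb C^N\to L^2$ and $\ell:L^2\to\mathbb C^N$ be linear maps that are entire in $\lambda$, real for real $\lambda$, and continuous in $\alpha$. Where the inverse exists, put

$$\Phi=(\lambda-\mathcal L+\iota\ell)^{-1}\iota,\qquad \ell^*=\ell(\lambda-\mathcal L+\iota\ell)^{-1},\qquad E=I-\ell\Phi .$$

Then

$$(\lambda-\mathcal L)\Phi=\iota E,\qquad \ell^*(\lambda-\mathcal L)=E\ell.\tag{2.1}$$

At $\lambda=0$ we also put $Q(\xi)=-\ell^*\big((\Phi\xi\cdot\nabla)\Phi\xi\big)$.

We call the family *$\eta$-critical* if there are $r,c_1>0$ and $c_2\ne0$ such that the following hold for all $\alpha\in\mathcal O$.

- **(C1)** $\lambda-\mathcal L+\iota\ell$ is invertible for $|\lambda|\le2r$, and $\|c_1^{-1}\partial_\lambda E-I\|<\eta$ for $|\lambda|\le r$.
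- **(C2)** $\mathcal L$ has no eigenvalue with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge r$.
- **(C3)** The map $\alpha\mapsto E(0,\alpha)$ does not vanish on $\partial\mathcal O$ and has nonzero degree at $0$.
- **(C4)** $|c_2Q(\xi)-Q_0(\xi)|<\eta$ for $|\xi|=1$.

This property is invariant under changes of the units of length and time.

**Proposition 2.1.** *For all $N$ and $\eta>0$, there is an $\eta$-critical family of cores with any sufficiently large ratio of flux to viscosity.*

We prove this first for an averaged problem, then in the plane, and lastly in a large square.

### 2.1. The averaged problem

Let $\phi(x)=ce^{-x^2-x^{-2}}$ for $x>0$ and $\phi(x)=0$ otherwise, with $\int\phi=1$. Let $\mathcal A$ be the space of polynomials multiplied by $\phi$. It is dense in $L^1(0,\infty)$: if a bounded $f$ annihilates it, then the Fourier transform of $f\phi$ is entire and vanishes to infinite order.

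Take a large $d$ and a smooth $\rho$ supported near $0$ with $\int\rho^2=1$. For $1\le i\le N$ put
$$\rho_{i,\pm}(y)=\rho(y-2^id\mp1),\qquad \rho_{i,0}(y)=\rho(y-2^id-2).$$
We call the horizontal strips that support these functions *lanes*. The stripes are described by $w=w^-\cos\theta+w^+\sin\theta$, where

$$
\begin{aligned}
w^-&=e^{-2x}\sum_{i,\pm}\sigma_{i,\pm}(-x)\rho_{i,\pm}(y),\\
w^+&=-4\pi e^{2x}\phi(x)\sum_{i,\pm}\rho_{i,\pm}(y)+\Lambda\gamma(x)\sum_i\rho_{i,0}(y),\\
\sigma_{i,\pm}(s)&=\pm c_0(1+\alpha_{ii})\phi(s)+d\sum_{j\ne i}\alpha_{ij}\phi_{ij}(s/d).
\end{aligned}
$$

The numbers $c_0,\Lambda$ and the functions $\gamma,\phi_{ij}\in\mathcal A$ will be chosen below.

Let $(k,l)$ be the Fourier variables of $(x,y)$, and define the multipliers

$$\mathcal R=\frac1{\lambda+2+ik},\qquad \mathcal K=\frac{-kl}{(k^2+l^2)(\lambda+1+ik)},\qquad \mathcal H=\mathcal K\,(\lambda+4-ik).$$

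We shall see that the vertical velocity $b$ of an eigenfunction satisfies, in the limit of fine stripes,

$$b=\mathcal He[b],\qquad e[b]:=\tfrac12\big(w^+\mathcal R(w^-b)-w^-\mathcal R(w^+b)\big).\tag{2.2}$$

The operator $\mathcal R$ integrates from $x=-\infty$, so the second term vanishes. Hence

$$e[b]=-2\pi\phi(x)e^{-\lambda x}\sum_{i,\pm}\rho_{i,\pm}^2z_{i,\pm},\qquad z_{i,\pm}(y):=\int_0^\infty e^{-\lambda s}\sigma_{i,\pm}(s)b(-s,y)\,ds.$$

Put $e_j=-2\pi\phi e^{-\lambda x}(\rho_{j,+}^2+\rho_{j,-}^2)$. From now on we take

$$\iota\xi=\Big(\sum_j\xi_j(\lambda+4-\partial_x)e_j,\ 0\Big),\qquad \ell_ib=\frac12\sum_\pm\int z_{i,\pm}\rho_{i,\pm}^2\,dy,\qquad \ell v:=\ell v_2 .$$

The averaged versions of $E$ and $Q$ are $\bar E\xi=\xi-\ell b$ and $\bar Q(\xi)=\ell b'$, where

$$b=\mathcal H\Big(e[b]+\sum_j(\xi_j-\ell_jb)e_j\Big),\tag{2.3}$$

$$b'=\mathcal H\Big(e[b']-\sum_j(\ell_jb')e_j+\mathcal Q_{w^-}(b)+\mathcal Q_{w^+}(b)\Big)\quad\text{at }\lambda=0,\tag{2.4}$$

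and $\mathcal Q_f(b):=\frac14(\mathcal R(fb))^2-\frac12f\,\mathcal R(b\,\mathcal R(fb))$.

**Lemma 2.2.** *The data can be chosen so that (C1)–(C4) hold for the averaged problem, with $r<1/8$. Here invertibility refers to (2.3), and eigenvalues refer to (2.2).*

*Proof.* *Step 1: Reduction to the lanes.* We compute the kernel of $\mathcal H$ at a point $(-s,y)$ with $s>0$. Closing the $k$-contour in the lower half-plane, we meet only the pole $k=-i|l|$. The kernel is therefore

$$-\frac1{2\pi}\int_0^\infty l\sin(ly)\Big(1+\frac{3-2l}{\lambda+1+l}\Big)e^{-ls}\,dl.$$

After multiplication by $-2\pi e^{-\lambda s}$ it becomes

$$\mathfrak k(\lambda,s,y)=e^{-\lambda s}\kappa(s,y)+\int_s^\infty e^{-\lambda t}e^{s-t}(3\kappa+2\partial_t\kappa)(t,y)\,dt,\qquad \kappa(s,y)=\frac{2sy}{(s^2+y^2)^2}.$$

Let $G$ be the integral operator on $\mathcal Z=\bigoplus_{i,\pm}L^2(\rho_{i,\pm}^2dy)$ whose kernel, for $y$ in the lane $(i,\pm)$, is

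$$\int_0^\infty(\sigma_{i,\pm}*\phi)(s)\,\mathfrak k(\lambda,s,y-y')\,ds.$$

This kernel is odd in $y-y'$. It is smooth because $\sigma_{i,\pm}*\phi$ is flat at $0$.

Let $\zeta\xi\in\mathcal Z$ be equal to $\xi_i$ on both lanes of the $i$th pair, and let $\zeta^*$ take the mean over each pair. Then (2.2) is equivalent to $z=Gz$, and (2.3) is equivalent to

$$z=G(z-\zeta\zeta^*z+\zeta\xi),\qquad \bar E\xi=\xi-\zeta^*z.\tag{2.5}$$

In particular, solutions of (2.3) belong to $H^m$ for every $m$.

*Step 2: An isolated pair.* For $y=2$ we have $\partial_s\kappa\ge-\kappa$, so $3\kappa+2\partial_s\kappa>0$. We can thus choose $c_0>0$ so that

$$\mathfrak g(\lambda)=c_0\int_0^\infty(\phi*\phi)(s)\,\mathfrak k(\lambda,s,2)\,ds$$

is the Laplace transform of a probability density. Then $c_1:=-\mathfrak g'(0)>0$, and

$$|1+\mathfrak g|\ge c,\qquad |1-\mathfrak g|\ge c\min(|\lambda|,1)\qquad(\operatorname{Re}\lambda\ge0).\tag{2.6}$$

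Let $G^0$ take the mean on each lane, exchange the two lanes of each pair, and multiply by $\mathfrak g$. For $G=G^0$, equation (2.5) is uniformly solvable on the half-plane and gives $\bar E=(1-\mathfrak g)I$.

*Step 3: Coupling the pairs.* We have $|\kappa|\le C\min(s^{-2},s|y|^{-3})$ and $|\partial_s\kappa|\le C\min(s^{-3},|y|^{-3})$. For each $d$, take the support of $\rho$ of length at most $1/d$. Take it also so short that freezing $y,y'$ at the lane centres changes the kernels and their $\lambda$-derivatives by at most $d^{-3}$. Uniformly for $\operatorname{Re}\lambda\ge0$ we obtain

$$G=G^0+G^1+\sum_{i,j}\alpha_{ij}G^{ij},$$

$$\|G^1\|+\|\partial_\lambda G^1\|\le Cd^{-3},\qquad \|G^{ij}\|+d^{-1}\|\partial_\lambda G^{ij}\|\le C.$$

The matrix $\zeta^*G^{ij}(0)\zeta$ has only one nonzero row, the $i$th. For $j=i$ it tends to the corresponding matrix unit as $d\to\infty$. For $j\ne i$, since $\kappa$ is homogeneous of degree $-2$, its $(i,j')$ entry tends to

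$$8\int_0^\infty\phi_{ij}(s)\,\kappa(s,2^i-2^{j'})\,ds.$$

For fixed $i$, the functions $\kappa(\cdot,2^i-2^{j'})$ with $j'\ne i$ have different poles, so they are independent. We fix $\phi_{ij}\in\mathcal A$, independently of $d$, so that this limit is $\delta_{jj'}$.

It follows that $\bar E(0,0)=O(d^{-3})$ and $\partial_\alpha\bar E(0,\alpha)=-\mathrm{Id}+o(1)+O(|\alpha|)$. Hence $\bar E(0,\cdot)$ has a nondegenerate zero $\alpha_*=O(d^{-3})$.

At $\alpha_*$, the difference $\bar E-(1-\mathfrak g)I$ vanishes at $\lambda=0$. It is $O(d^{-2})$ together with its $\lambda$-derivative. By (2.6), for large $d$,

$$\|\bar E(\lambda,\alpha_*)^{-1}\|\le\frac C{\min(|\lambda|,1)}\quad(\operatorname{Re}\lambda\ge0),\qquad \partial_\lambda\bar E(0,\alpha_*)=c_1I+O(d^{-2}).$$

This gives (C1)–(C3) for small $r$ and every sufficiently small ball $\mathcal O$ around $\alpha_*$. Note that $\Lambda$ and $\gamma$ have played no role so far.

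*Step 4: The quadratic term.* At $\lambda=0$ and $y\ne0$, the kernel of $\mathcal H$ is

$$\mathcal H(x,y)=-\frac{\operatorname{sgn}y}{4\pi}\int\frac{ik(4-ik)}{1+ik}\,e^{ikx-|k||y|}\,dk.$$

It is real-analytic and bounded by $Cy^{-2}$. Put

$$b_\circ=-2\pi\sum_\pm\mathcal H(\cdot,2\mp1)*\phi,\qquad b^\circ(x)=\frac{c_0}2\sum_\pm\pm\int\phi(s)\mathcal H(-s-x,\pm1-2)\,ds.$$

Both functions are bounded and analytic, and their Fourier transforms show that neither is zero.

The quadratic form $q_0(\gamma)=\int b^\circ\mathcal Q_\gamma(b_\circ)\,dx$ is continuous on $L^1$. As $\gamma$ concentrates to a unit mass at $x_0$, it tends to

$$\tfrac14b_\circ(x_0)^2\int_{x_0}^\infty e^{-4(x-x_0)}b^\circ(x)\,dx.$$

By analyticity this is nonzero for some $x_0>0$. We can therefore fix $\gamma\in\mathcal A$, independently of $d$, with $q_0(\gamma)\ne0$.

Take $\alpha=\alpha_*$ and $\lambda=0$, and let $d\to\infty$. Then $z=\zeta\xi+o(1)$, so $b=\xi_ib_\circ+o(1)$ uniformly on the lane $(i,0)$. Moreover $\sigma_{i,\pm}\to\pm c_0\phi$ in $L^1$ and $G-G^0\to0$. Reducing (2.4) to the lanes as in Step 1, we find

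$$\bar Q=\Lambda^2\big(q_0(\gamma)Q_0+o(1)\big)+Q_1,$$

where the term $o(1)$ and $Q_1$ do not depend on $\Lambda$. Taking $d$ large, then $\Lambda$ large, and then $\mathcal O$ small gives (C4). ∎

### 2.2. The problem in the plane

Let $\epsilon$ be small and put $\delta=\epsilon^2$, $\nu=\delta^2$ and $\theta=y/\delta$. Define

$$\psi=\epsilon^3(w^-\sin\theta-w^+\cos\theta),\qquad W=(\partial_y\psi,-\partial_x\psi),\qquad U=(1,0)+W.$$

Write $\mathcal N=\mathcal N(U)$ and $\sigma=U_2/U_1$. With $q=-\partial_xP$, equation (1.1) is equivalent to

$$\mu=\frac{q+\mathcal N_1}{U_1},\qquad \partial_yq=\partial_x(\sigma q+\sigma\mathcal N_1-\mathcal N_2).\tag{2.7}$$

We solve this transport equation with $q=1$ below the lanes. The functions $\sigma$ and $\mathcal N_2$ vanish outside the lanes and are $O(\epsilon^3)$ with all their $x$-derivatives. Also $\mathcal N_1=-\epsilon(w+w_x)+O(\epsilon^2)$. Hence

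$$W_1=\epsilon w+O(\epsilon^3),\qquad W_2=O(\epsilon^3),\qquad \mu=1-\epsilon(2w+w_x)+O(\epsilon^2).\tag{2.8}$$

These bounds are preserved by $\partial_x$ and $\delta\partial_y$.

They also hold for the holomorphic extensions in $x$ to the two sectors $|\arg(\pm x)|\le\pi/7$. Indeed, $w^\pm$ extend to the sectors of half-angle $\pi/6$, where they are flat at $0$ and decay rapidly. Since $|\sigma|\le C\epsilon^3|x|$ there, the characteristics of (2.7) change $\arg x$ by only $O(\epsilon^3)$.

**Lemma 2.3.** *For small $\epsilon$, the linearization at $(U,\mu)$ on $\mathbb R^2$ satisfies (C1)–(C4).*

*Proof.* *Step 1: Rescaled unknowns.* Let $R$ be the multiplier $(\lambda+1+ik+\nu(k^2+l^2))^{-1}$, and let $\mathbb P$ be the Leray projection. The equation $(\lambda-\mathcal L)v=(f,0)-\delta(\tilde v\cdot\nabla)\tilde v$, with $\tilde v$ solenoidal, reads

$$v=R\,\mathbb P\big[(f,0)-(\mu-1)v-\operatorname{div}(W\otimes v+v\otimes W+\delta\,\tilde v\otimes\tilde v)\big].\tag{2.9}$$

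As an operator on $v\in L^2$, the right side is the sum of a compact operator and one of norm $O(\epsilon)$. The equation is therefore Fredholm of index zero.

For a symmetric tensor $T$ we have, on the Fourier side,

$$
\begin{aligned}
(\mathbb P\operatorname{div}T)_1&=ilT_{12}+O(|k||T|),\\
(\mathbb P\operatorname{div}T)_2&=\frac{-kl}{k^2+l^2}\,ikT_{11}+O\big(|k|(|T_{12}|+|T_{22}|)\big).
\end{aligned}
$$

For bounded $\lambda$ with $\operatorname{Re}\lambda\ge-1/4$, we have $|R|\le C(1+|k|+\delta^2l^2)^{-1}$. Put $(a,b)=(\epsilon v_1,v_2)$, define $(\tilde a,\tilde b)$ likewise, and let $\mathcal K_\epsilon=-klR/(k^2+l^2)$. By (2.8), equation (2.9) takes the form

$$
\begin{aligned}
a&=-R\,\delta\partial_y(wb+\tilde a\tilde b)+O(\epsilon),\\
b&=\mathcal K_\epsilon\big[f+(2w+w_x)a-\partial_x(2wa+\tilde a^2)\big]+O(\epsilon).
\end{aligned}\tag{2.10}
$$

The errors are bounded in $L^2$ by $C\epsilon(\|a\|+\|b\|+\|f\|+\|(\tilde a,\tilde b)\|_{L^4}^2)$.

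For a fixed $h\in L^2$, dominated convergence gives three rules:

- $R\,\delta\partial_y(he^{\pm i\theta})=\pm ie^{\pm i\theta}\mathcal Rh+o(1)$;
- $\mathcal K_\epsilon\partial_x^jh=\mathcal K\partial_x^jh+o(1)$ for $j=0,1$;
- $\mathcal K_\epsilon\partial_x^j(he^{\pm2i\theta})=o(1)$ for $j=0,1$.

If $h\in H^3$, the errors are $O(\delta)$.

Write $\langle\cdot\rangle$ for the mean over $\theta$, and put $\bar a=-\mathcal R(w_\theta b)$. Then $\langle w\bar a\rangle=e[b]$. Since $\langle ww_\theta\rangle=0$, we also have $\langle w\bar a_x\rangle=-(\lambda+2)e[b]$. Therefore

$$\langle(2w+w_x)\bar a-2\partial_x(w\bar a)\rangle=(\lambda+4-\partial_x)e[b].\tag{2.11}$$

*Step 2: Bounded $\lambda$.* Let $\tilde v=0$. Consider a compact set of $(\lambda,\alpha)$ on which (2.2) has only the zero solution. We claim that, for small $\epsilon$, the operator in (2.10) has a uniformly bounded inverse on $L^2\times L^2$ there.

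Otherwise there are pairs $(a_\epsilon,b_\epsilon)$ of norm one that solve the homogeneous system up to $o(1)$, with convergent parameters. We have $|\delta lR|\le C(1+|k|)^{-1/2}$. So $a_\epsilon$ is, up to $o(1)$, bounded in $H^{1/2}_xL^2_y$. The same then holds for its products with $w$ and $w_x$, which moreover decay uniformly at infinity. Their Fourier transforms are thus precompact in $L^2_{\rm loc}$.

The symbols $(1+|k|)^{1/2}\mathcal K_\epsilon$ tend to zero at infinity, uniformly in $\epsilon$. Hence a subsequence of $b_\epsilon$ converges strongly to some $b$. By the three rules and (2.11), $b$ solves (2.2). So $b=0$ and $a_\epsilon\to0$, a contradiction.

The same argument applies with the finite-rank term $\iota\ell$ for $|\lambda|\le2r$. It also shows that $E\to\bar E$ uniformly. This gives (C1), (C3), and (C2) on bounded sets.

*Step 3: The quadratic term.* Let $\lambda=0$ and $\tilde v=\Phi\xi$, and let $b$ solve (2.3). Since $b$ is smooth, the pair $(\bar a,b)$ solves the system for $\tilde v$ up to $O(\epsilon)$. By Step 2, the difference $h=(\tilde a-\bar a,\tilde b-b)$ is $O(\epsilon)$ in $L^2$.

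We need convergence in $L^4$. Let $\|\cdot\|_s$ be the norm with Fourier weight $(1+k^2+\delta^2l^2)^{s/2}$. Multiplication by the coefficients in (2.8) is bounded in these norms. Thus (2.10) yields

$$\|\tilde a\|_2\le C\|\tilde b\|_{3/2}+C\epsilon(1+\|\tilde b\|_2),\qquad \|\tilde b\|_2\le C(1+\|\tilde a\|_2).$$

By interpolation, $\|h\|_2\le C$. The Sobolev inequality in the variables $(x,y/\delta)$ now gives

$$\|h\|_{L^4}\le C\delta^{-1/4}\|h\|_0^{3/4}\|h\|_2^{1/4}\le C\epsilon^{1/4}.$$

Now $\delta Q(\xi)=\ell v$, where $v$ solves (2.9) with $(f,0)=-\iota\ell v$. In (2.10) we may replace $(\tilde a,\tilde b)$ by $(\bar a,b)$. By the three rules, the source $\bar ab$ contributes $a''=-\mathcal R(\bar a_\theta b)$ to the first component. We have
$$(\partial_x+2)a''=-\bar a_\theta b,\qquad (\tfrac12\partial_x+2)\langle\bar a^2\rangle=\langle w\bar a_\theta\rangle b.$$
The additional mean force is therefore

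$$\langle(2w+w_x)a''-\partial_x(2wa''+\bar a^2)\rangle=(4-\partial_x)\langle wa''+\tfrac12\bar a^2\rangle=(4-\partial_x)\sum_\pm\mathcal Q_{w^\pm}(b).$$

Hence, with $b'$ from (2.4), the pair $(a''-\mathcal R(w_\theta b'),\,b')$ solves the system up to $o(1)$. Step 2 gives $\delta Q\to\bar Q$, which proves (C4).

*Step 4: Large $\lambda$.* The stripes have shear of order $1/\epsilon$, so an energy estimate does not give a bound on the eigenvalues that is uniform in $\epsilon$. We use the complex dilation of Aguilar, J. and Combes, J.-M. [1]. By conjugation we may assume that $\operatorname{Re}\lambda\ge0\ge\operatorname{Im}\lambda$.

Write the homogeneous equation (2.9) as $v=\mathcal Tv$. Define $\mathcal T(\tau)$ by replacing $x$ by $e^\tau x$ in the coefficients and $k$ by $e^{-\tau}k$ in the symbols. For $\tau=i\vartheta$,

$$R^{-1}=(\lambda+1)+\nu l^2+\nu e^{-2i\vartheta}k^2+ie^{-i\vartheta}k.$$

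Let $0\le\vartheta\le\pi/8$. The arguments of the four terms lie in $[-\pi/2,\pi/2-\vartheta]$ if $k>0$, and in $[-\pi/2-\vartheta,0]$ if $k<0$. In both cases $|R|\le2$ and $|R|\le C(1+\nu k^2+\nu l^2)^{-1}$.

It follows that $I-\mathcal T(\tau)$ is a holomorphic Fredholm family of index zero near the strip $0\le\operatorname{Im}\tau\le\pi/8$.

At $\vartheta=\pi/8$, the four terms lie in a sector of fixed opening less than $\pi$. Thus $|R|\le C(|\lambda|+1+|k|+\delta^2l^2)^{-1}$, uniformly in $\lambda$. The computation leading to (2.10) gives, for an element of the kernel,

$$\|a\|\le C(|\lambda|^{-1/2}+\epsilon)\|b\|+C\epsilon\|a\|,\qquad \|b\|\le C\|a\|+C\epsilon\|b\|.$$

So $I-\mathcal T(i\pi/8)$ is invertible when $|\lambda|$ exceeds a constant independent of $\epsilon$. By the analytic Fredholm theorem, $I-\mathcal T(\tau)$ is then invertible outside a discrete set. For real $\tau$ these operators are all similar to each other. Hence $I-\mathcal T(0)$ is invertible, which completes (C2). ∎

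### 2.3. Passage to a square

*Proof of Proposition 2.1.* Fix $\epsilon$ as in Lemma 2.3. On the square $(-1/h,1/h)^2$, take the stream function

$$y-\tfrac13h^2y^3+\chi(hx)\psi,$$

where $\chi\in C_c^\infty(-1,1)$ equals $1$ near $0$. Define $\mu_h$ by (2.7). For small $h$ this is a core. We have $\mu_h\ge3/4$, and the coefficients converge locally uniformly to those in the plane.

Let $W_h$ be the deviation from the Poiseuille flow, whose own gradient is $O(h)$. If $(\lambda-\mathcal L_h+\iota\ell)v=F$ with $\lambda$ bounded and $\operatorname{Re}\lambda\ge-1/4$, the energy identity gives

$$\|v\|_{H^1}^2\le C\Big(\int|\nabla W_h||v|^2+|\ell v|^2+\|F\|_{H^{-1}}^2\Big),$$

with $C$ independent of $h$. The same estimate holds without $\iota\ell$. The energy identity also bounds all eigenvalues in the right half-plane, uniformly in $h$.

The gradients $\nabla W_h$ decay uniformly at infinity. So the first two terms on the right pass to the limit along weakly convergent sequences in $H^1(\mathbb R^2)$. A failure of uniform invertibility in (C1) or (C2) would thus produce a nonzero solution of the corresponding homogeneous problem in the plane. Lemma 2.3 excludes this.

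Consequently the solutions converge weakly in $H^1$ whenever the data converge weakly in $H^{-1}$. This gives uniform convergence of $E$ and $Q$, and (C1)–(C4) hold for all small $h$. The ratio of flux to viscosity is $4/(3h\epsilon^4)$, which takes every sufficiently large value. ∎

## 3. Driving the Core with a Slow Inflow

The purpose of this section is to place a core of large flux inside the given channel. Here $\nu=1$ again.

**Proposition 3.1.** *There are arbitrarily large $\mathcal F$ for which some square $\square\Subset\Omega$ has the following property. For every $n$, every core of flux $\mathcal F$ in $\square$ extends to a pair $(U,\mu)$ on $\Omega$, with $U\in V_g$ Lipschitz, $\mathfrak a_\mu(U)<\infty$ and $U=g$ near $\Gamma_{\rm out}$, such that*

$$\mu\ge\max(n,16|U|^2)\quad\text{outside }\square,\tag{3.1}$$

$$\mathfrak a_\mu(U,\varphi)+\mathfrak b(U,U,\varphi)=-\beta\int_{\Gamma_{\rm out}}g_1^2\varphi_1\qquad(\varphi\in V,\ \mathfrak a_\mu(\varphi)<\infty).\tag{3.2}$$

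The flow will occupy a network of pipes, with $U=0$ and $\mu=\infty$ elsewhere.

### 3.1. Pipes and junctions

A *profile* is a smooth increasing function $F$ on an interval whose derivative has nondegenerate double zeros at both ends and no other zero. Two profiles with the same range differ by a smooth change of variable. We use two kinds of pieces, described by their stream functions.

A *duct* is a smooth quadrilateral with stream function $F(\mathsf y)$. Here $\mathsf y$ is a smooth function without critical points that is constant on the two walls, and the two ends are orthogonal to its level curves. Ducts may bend and change width. They can join smoothly, along any simple arc, two parallel or radial streams that have the same flux and whose stream functions are profiles.

A *transition* has, in Cartesian or other conformal coordinates, the stream function
$$(1-\chi(x))F_0(y)+\chi(x)F_1(y),\qquad 0\le x\le1.$$
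Here $\chi=\big(1+e^{1/x-1/(1-x)}\big)^{-1}$, the functions $F_0,F_1$ are smooth and strictly increasing, and

$$|F_1-F_0|\le C\sqrt{F_0'F_1'}.\tag{3.3}$$

One example passes from a Poiseuille flow to a profile with the same flux and width. Another is a *junction*, in which $F_1$ is a profile and $F_0=F_1\circ j$. The increasing map $j$ fixes an interior point $y_0$ and is the identity outside a small neighbourhood of it. Its derivative vanishes only at $y_0$, to second order. A junction merges two streams or, run backwards, divides one in any prescribed ratio.

**Lemma 3.2.** *On a duct or a transition, equation (1.1) has a solution with $P$ Lipschitz, with $\mu|U|$ between two positive constants, and with the lower bound (3.1). The pressure drop can be given any sufficiently large value.*

*Proof.* The curves orthogonal to $U$ run from wall to wall and form a bi-Lipschitz foliation. This is clear for a duct. For a transition they solve $dx/dy=-\sigma$, where

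$$\sigma=-\frac{\chi'(F_1-F_0)}{(1-\chi)F_0'+\chi F_1'}.$$

By (3.3) and the choice of $\chi$, both $\sigma$ and $\partial_x\sigma$ are bounded.

Label the curves by a function $s$ that increases downstream. Then $\nabla s$ is parallel to $U$ and $|\nabla s|\ge c$. Let $P_0$ be the integral of $\mathcal N(U)$ along these curves, starting from one wall. It is Lipschitz, and $\mathcal N(U)-\nabla P_0$ is parallel to $U$.

For $P=P_0-ms$ we obtain $\mathcal N(U)-\nabla P=\mu U$ with $\mu|U|\ge cm-C$. It remains to take $m$ large. ∎

On an end section, $P$ is determined by $U$ up to a constant. Pieces can therefore be glued with continuous pressure, provided that the drops sum to zero around every cycle. A closed circuit thus needs a piece in which the pressure rises.

### 3.2. The pump

**Lemma 3.3.** *For every small $q>0$ there are $q'\in(0,q)$ and a flow in the plane with the following properties. It satisfies (1.1) in its pipes, with $\mu\ge16|U|^2$ and $\mu\ge c/(1+|x|^2)$. Outside the unit disc it consists of three radial streams, homogeneous of degree $-1$: a feed with inward flux $q-q'$, an intake with inward flux $q'$, and a discharge with outward flux $q$. The pressure at infinity is strictly higher in the discharge than in the intake.*

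*Proof.* In polar coordinates $(r,\theta)$, let $U=f(\theta)e_r/r$ and $P=2f/r^2+\Pi(r)$. As for Jeffery–Hamel flows, (1.1) reduces to one equation,

$$r^2\mu f=f''+4f+f^2-r^3\Pi'(r).\tag{3.4}$$

*Discharge.* For $r\ge1$ and $0<\theta<\pi$, take $f=a\sin^2\theta$ with $a=2q/\pi\le1/4$, and $\Pi=-a/(2r^2)$. Since $f''+4f=2a$, we get $r^2\mu f=a+f^2$. Hence $\mu\ge r^{-2}\ge16|U|^2$. The wall pressure rises by $a/2$ between $r=1$ and infinity.

*Junction.* Let $y_0$ and $\tau$ be small. Use the conformal coordinates defined by $(\log r,\theta)=\tau(x-1,y)$. On $0\le x\le1$ place a junction that ends in the discharge profile, with a map $j$ independent of $\tau$ and equal to the identity for $y\ge1$. The narrow incoming stream $0<y<y_0$ has flux
$$q'=\int_0^{\tau y_0}a\sin^2\theta\,d\theta\le a\tau^3y_0^3.$$

*Intake.* Connect the narrow stream to the section $\{x=0,\ -2<y<-1\}$ by a U-shaped duct of fixed shape in $\{x\le0,\ y\le y_0\}$. Continue it to infinity in the sector $-2\tau<\theta<-\tau$, with
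$$f=-\frac{2q'}{\tau}\sin^2\frac{\pi\theta}{\tau}.$$
In (3.4) take $r^3\Pi'=Cq'/\tau^3$ with an absolute constant $C$. This gives $r^2\mu|f|\ge q'/\tau^3$, and hence the required bounds on $\mu$. The pressure lost in this sector is at most $Cay_0^3$. We fix $y_0$ so that the loss is less than $a/4$.

*Remaining losses.* In the U-shaped duct, and in the part $y\le1$ of the junction, the stream function is $\tau^3$ times a function that is smooth in $(x,y)$, uniformly as $\tau\to0$. So $\mathcal N(U)$ is bounded there together with its $(x,y)$-derivatives. For $y\ge1$ the flow in the junction is the fixed radial flow.

In the proof of Lemma 3.2 we may therefore take $|\nabla P_0|$, $|\nabla s|^{\pm1}$ and $m$ bounded independently of $\tau$, while $s$ varies by $O(\tau)$. The total loss in these two pieces is $O(\tau)$. The net gain is at least $a/4-O(\tau)$, which is positive for small $\tau$.

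*Feed.* Continue the wide stream radially back to $r=1/2$. Lead it through the disc $r<1/2$ to a sector around $\theta=3\pi/2$, and continue it radially to infinity. Use Lemma 3.2, and (3.4) with $r^3\Pi'$ a large constant. The pressure lost in the feed is irrelevant. ∎

### 3.3. The cascade

*Proof of Proposition 3.1.* Fix $q$ smaller than the inflow flux. We begin with one arc in $\Omega$ from the inlet to the outlet, carrying that flux. An arc of flux $\mathcal F>q$ can be replaced, in an arbitrarily small neighbourhood, by the following planar *stage*.

1. The stream divides into the feed of a pump, of flux $q-q'$, and a bypass.
2. The discharge of the pump merges with the bypass into an *inner arc* of flux $\mathcal F+q'$.
3. The inner arc divides into the outgoing stream, of flux $\mathcal F$, and a return arc of flux $q'$.
4. The return arc leads to the intake of the pump, on the side opposite to the bypass.

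We repeat this replacement on the inner arc. Since $q'$ is fixed, the flux becomes arbitrarily large. We insert a small square $\square$ into the last inner arc.

Now replace the vertices by small junctions and pumps, reflected if necessary, and the arcs by ducts. Use transitions to Poiseuille flow at the inlet, at the outlet and at both ends of $\square$.

The scaling $U\mapsto\varepsilon^{-1}U(\cdot/\varepsilon)$ multiplies $P$ and $\mu$ by $\varepsilon^{-2}$ and preserves fluxes. It leaves the velocity of a pump unchanged for $r>\varepsilon$. Given $n$, cut each pump at a radius $r_0$ so small that $\mu\ge n$ inside, and regard the radial streams outside as ducts. The pressure gain at radius $r_0$ tends to infinity as $\varepsilon\to0$.

We choose the pressures from the innermost stage outwards. Suppose that the drop along the inner arc has been fixed. Apply Lemma 3.2 to the ducts and junctions of the stage. Take $\varepsilon$ so small that the gain of the pump exceeds all the losses around the return circuit. Absorb the surplus by increasing the drop in the return duct. Then increase the drop in the bypass or in the feed, so that these two branches agree.

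After all stages have been treated, $P$ is single-valued in the network and (3.1) holds. We normalize $P=0$ on $\Gamma_{\rm out}$.

In every piece $\mu\ge c/|U|$, and so $\mu$ is at least a multiple of the inverse distance to the walls. Hence any $\varphi$ with $\mathfrak a_\mu(\varphi)<\infty$ has zero trace on all walls. Integrating by parts piece by piece gives (3.2). ∎

## 4. Proof of the Main Result

Take $N$ and $\mathsf A$ from Lemma 1.5. Let $\eta'>0$ be small, depending only on these data. By Propositions 2.1 and 3.1 and a change of units, there is an $\eta'$-critical family of cores in a square $\square$ as in Proposition 3.1.

*Step 1: The systems.* For an extension $(U,\mu)$ given by Proposition 3.1, put

$$\mathfrak l(v,\varphi)=\mathfrak a_\mu(v,\varphi)+\mathfrak b(U,v,\varphi)+\mathfrak b(v,U,\varphi),\qquad \langle F,\varphi\rangle=\beta\int_{\Gamma_{\rm out}}g_1^2\varphi_1.$$

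An integration by parts and (3.1) give

$$|(\mathfrak l-\mathfrak a_\mu)(v,\bar v)|\le2\int_\Omega|U||v||\nabla v|+C\int_{\Gamma_{\rm out}}|v|^2\le\tfrac13\mathfrak a_\mu(v,\bar v)+C_1\|v\|^2.\tag{4.1}$$

Here $C_1$ does not depend on $n$ or $\alpha$. We take $C_0=C_1+1$ in (1.2), and call this system $S_{\alpha,n}$.

Let $S_\alpha$ be its restriction to the solenoidal fields in $H^1_0(\square)^2$. The operator of $S_\alpha$ is the linearization at the core, and $F$ vanishes on its domain. By Hardy's inequality, $S_\alpha$ depends continuously on $\alpha$.

*Step 2: Dynamics in the core.* By (C3), for small $s>0$ there is $\alpha_s$ with $E(0,\alpha_s)=-s\mathsf A$. Along a sequence $s\to0$ we have $\alpha_s\to\alpha_0$ and $E(0,\alpha_0)=0$.

An eigenfunction with $|\lambda|\le r$ satisfies $v=\Phi\ell v$ and $E\ell v=0$. By (C1), (C2) and (2.1), the only eigenvalue of $\mathcal L_{\alpha_0}$ with $\operatorname{Re}\lambda\ge0$ is $0$, and its eigenspace is $\Phi\mathbb R^N$.

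At $(0,\alpha_0)$ we have $\ell\Phi=\ell^*\iota=I$. Differentiating $E$ gives $J:=\partial_\lambda E=\ell^*\Phi$. This matrix is invertible and $\ell^*\mathcal L_{\alpha_0}=0$, so the eigenvalue is semisimple. Lemma 1.4 thus applies to $S_{\alpha_0}$. We write $\Theta_s,Z_s$ for the objects that belong to $S_{\alpha_s}$.

Applying $\ell^*$ to (1.3) on the centre manifold of $S_{\alpha_0}$ gives

$$Z_0(\xi)=J^{-1}Q(\xi)+O(|\xi|^3).$$

For $s>0$, the map $\Phi_s=D\Theta_s(0)$ satisfies $\mathcal L_{\alpha_s}\Phi_s=\Phi_sDZ_s(0)$. By (2.1) at $(0,\alpha_s)$,

$$\ell^*\Phi_s\,DZ_s(0)=s\mathsf A\,\ell\Phi_s,\qquad\text{so that}\qquad DZ_s(0)=sJ^{-1}\mathsf A+o(s).$$

Since $Z_s(0)=0$ and $Z_s\to Z_0$ in $C^2$, we conclude that

$$\frac{c_1}{c_2s^2}Z_s(c_2s\xi)\longrightarrow c_1J^{-1}\big(\mathsf A\xi+c_2Q(\xi)\big)\quad\text{in }C^1_{\rm loc}.$$

By (C1) and (C4), the limit is within $O(\eta')$ of $\mathsf A\xi+Q_0(\xi)$. We fix $s$ so small that Lemma 1.5 applies, and put $\alpha=\alpha_s$. By Lemma 1.4, every system sufficiently close to $S_\alpha$ has an attracting invariant manifold with the dynamics stated in Theorem 1.1.

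*Step 3: Connecting the network.* We claim that $S_{\alpha,n}\to S_\alpha$. Let $f_n\rightharpoonup f$ in $L^2$, and put $v_n=(\lambda_0-\mathcal L_{\alpha,n})^{-1}f_n$. By (4.1), these fields have bounded energy.

Since $\mu\ge n$ outside $\square$, every weak $H^1$ limit belongs to $H^1_0(\square)^2$. Testing with fields supported in $\square$ identifies it as $(\lambda_0-\mathcal L_\alpha)^{-1}f$. The convergence is strong in $L^2$, which proves the claim. We fix a large $n$, and with it $(U,\mu)$.

*Step 4: Replacing the medium by discs.* Take $K_m$ from Lemma 1.3. Let $U_m$ minimize
$$\tfrac12\mathfrak a_{K_m}(u)+\langle\mathcal B(U)+F,u\rangle$$
over $V_g$. By (3.2), $U$ is the minimizer of the limit functional. So $U_m\to U$ weakly in $H^1$ and strongly in $X$.

With $v=u-U_m$, problem (NS) for $K_m$ is exactly (1.3) for the triple

$$\mathfrak a_{K_m},\qquad \mathfrak l_m=\mathfrak a_{K_m}+\mathfrak b(U_m,\cdot,\cdot)+\mathfrak b(\cdot,U_m,\cdot),\qquad F_m=F+\mathcal B(U)-\mathcal B(U_m).$$

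We have $F_m\to F$ in $X^*$, and $\mathfrak l_m-\mathfrak a_{K_m}\to\mathfrak l-\mathfrak a_\mu$ as bounded forms on $X$.

Inequality (1.2) holds for large $m$. Otherwise, take violating fields for which its right side equals $1$. A subsequence converges in $X$, and the lower bound of $\Gamma$-convergence shows that the limit contradicts (4.1).

Finally, let $f_m\rightharpoonup f$ in $L^2$. The fields $v_m=(\lambda_0-\mathcal L_m)^{-1}f_m$ are bounded in $H^1$, so a subsequence converges in $X$. Each $v_m$ minimizes $\frac12\mathfrak a_{K_m}-\langle h_m,\cdot\rangle$ on $V$, where
$$h_m=f_m-\lambda_0v_m-(\mathfrak l_m-\mathfrak a_{K_m})(v_m,\cdot)$$
converges in $X^*$. By $\Gamma$-convergence, the limit is $(\lambda_0-\mathcal L_{\alpha,n})^{-1}f$.

The systems with discs therefore converge to $S_{\alpha,n}$. For large $m$ the conclusion of Step 2 applies to them, and the perimeter of $K_m$ is less than $\eta$. This proves Theorem 1.1. ∎

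## 5. Conclusion

We have shown that, for a fixed channel, fluid, inflow and obstacle, additional discs at rest can produce any structurally stable flow on a closed manifold as a local attractor. The outflow condition plays no part in the mechanism, since the result holds for every $\beta$. The Reynolds number of the inflow may be small because the pumps trade a large pressure drop for a large internal flux.

The construction is not quantitative. It uses very many discs, spread over the channel, and the attractors are small and only locally attracting. The method gives no information about a single connected obstacle, nor about the dynamics at the maximizers of the vorticity functional in [16]. We leave both questions open.

## Appendix

*Proof of Lemma 1.3.* The forms with coefficient $\min(\mu,k)$ increase to $\mathfrak a_\mu$, and hence $\Gamma$-converge to it. Since $\Gamma$-convergence of equicoercive lower semicontinuous functionals is metrizable [6, Chapter 10], we may assume that $\mu$ is bounded.

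Take a square grid of mesh $d\to0$. For each cell contained in $\Omega$, let $x_j$ be its centre and let $m_j\asymp d^2$ be the integral of $\mu$ over it. Let $K$ be the union of the discs with centres $x_j$ and radii $r_j=e^{-4\pi/m_j}$. Its perimeter tends to zero.

*Lower bound.* Let $u_d\to u$ in $L^2$ with $\mathfrak a_K(u_d)\le C$. Put $\omega=\operatorname{curl}u_d$, and let $\bar u_j(r)$ be the mean of $u_d$ over $\partial B(x_j,r)$. Incompressibility gives $\bar u_j'(r)=\frac1{2\pi}\int\omega e_\theta\,d\theta$. By the Cauchy–Schwarz inequality, for $r_j<\varrho<d/2$,

$$m_j|\bar u_j(\varrho)|^2\le\int_{B(x_j,\varrho)}\omega^2\le\int_{B(x_j,\varrho)}|\nabla u_d|^2+\varrho\int_{\partial B(x_j,\varrho)}|\nabla u_d|^2.$$

The second inequality follows from $\omega^2=|\nabla u_d|^2+2\det\nabla u_d$ and Wirtinger's inequality.

Choose $\varrho\in(d^3,d^2)$ so that the boundary terms sum to $O(1/|\log d|)$. The squared difference between $\bar u_j(\varrho)$ and the cell mean is at most $C|\log d|$ times the Dirichlet integral over the cell. Hence
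$$\sum_jm_j|\bar u_j(\varrho)|^2\to\int\mu|u|^2.$$
The balls have total area $O(d^2)$, so the Dirichlet integral outside them has lower limit at least $\|\nabla u\|^2$. Adding the two contributions gives the lower bound.

*Upper bound.* By density it suffices to consider $u$ smooth up to the boundary. Let $\psi_j$ be its local stream function with $\psi_j(x_j)=0$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put

$$\varphi_j=\chi\Big(\frac{\log(d^2/|x-x_j|)}{\log(d^2/r_j)}\Big)\psi_j,\qquad u_d=u-\sum_j(\partial_y\varphi_j,-\partial_x\varphi_j).$$

Then $u_d$ vanishes on $K$, has the same boundary values as $u$, and tends to $u$ in $L^2$. Replacing $\psi_j$ by its linear part and integrating in polar coordinates gives

$$\int|\nabla^2\varphi_j|^2=\int|\Delta\varphi_j|^2=m_j\Big(|u(x_j)|^2\int\chi'^2+o(1)\Big).$$

The cross term with $\nabla u$ tends to zero, because the supports have total area $O(d^2)$. Letting $\int\chi'^2\to1$ completes the proof. ∎
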